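# NOISE-WEIGHTED HETEROGENEITY DETERMINES THE VALUE OF COLLABORATION IN PERSONALIZED DISTRIBUTED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much $M$ machines with different smooth convex objectives can gain by collaborating when each keeps its own model. The answer is one number, computed from the covariance of the machines' optima and the covariance of their gradient noise. For every such pair of matrices we find the min-max error up to constants, apart from a known logarithmic gap in the communication term. This identifies when pure local training, personalization, or a consensus model is optimal. Our main result is a single algorithm that attains these rates for all pairs at once. It needs no heterogeneity assumption and only bounded gradient variance. It loses a factor $\sqrt{\log M}$ in the heterogeneity term, and we prove that this loss is unavoidable. We also prove a conjectured rate for personalized Local SGD.

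## 1 INTRODUCTION

Hospitals, banks and phones train models together because no single participant has enough data. When the participants differ, each wants a model for its own objective. Given objectives $F_1,\dots,F_M$ with minimizers $v_1^\star,\dots,v_M^\star$, we therefore judge a collection of models $V=[v_1,\dots,v_M]\in\mathbb R^{d\times M}$ by

$$\operatorname{err}(V):=\frac1M\sum_{m\in[M]}\big(F_m(v_m)-F_m(v_m^\star)\big).\tag{1}$$

The machines can train alone, agree on one consensus model, or personalize, for example through the additive model $v_m=w+\theta_m$. The paper *Personalization Mitigates the Perils of Local SGD for Heterogeneous Distributed Learning*, cited below as [PM], analyzes Local SGD for the additive model. It closes by asking for a notion of heterogeneity that tells which of the three strategies is optimal.

There are two obstacles. **(I)** The usual notion, the distance between the optima, cannot answer the question. Put half of the optima at $Be_1/2$ and half at $-Be_1/2$. If the gradient noise points along $e_1$, collaboration gains only a constant factor in the worst case. If the same noise points along $e_2$, a linear speedup is possible (Section 3.2). **(II)** Any finer notion depends on structure that the machines do not know, such as clusters or a shared subspace. Learning that structure might cost as much as it saves.

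We address both obstacles for smooth convex objectives. Let $C$ be the covariance of the optima across machines and $\Sigma$ the average covariance of the gradient noise. Let $\sigma^2$ bound the noise variance, $L$ the smoothness, and $T$ the number of gradients per machine. We define the **noise-weighted heterogeneity**

$$\Psi(C,\Sigma):=\min_{0\prec H\preceq LI}\ \operatorname{tr}(HC)+\operatorname{tr}\big((H^{-1}-L^{-1}I)\Lambda\big),\qquad \Lambda:=\frac1T\Big(\Sigma+\frac{\sigma^2}{M}I\Big).\tag{2}$$

We prove the following results.

- One algorithm, which knows neither $C$ nor $\Sigma$, attains the homogeneous accelerated mini-batch rate plus $O(\sqrt{\log M}\,\Psi)$ on every instance (Section 3.1).
- For every pair $(C,\Sigma)$, the term $\Psi$ is necessary, even if both matrices are known and communication is unlimited. This gives the min-max rate and the three regimes sought in [PM] (Section 3.2).
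- The factor $\sqrt{\log M}$ cannot be removed (Section 3.3).
- Personalized Local SGD satisfies Conjecture 1 of [PM], without the factor $M$ in the conjectured optimization term (Section 3.4).

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide numerical constants, and $\preceq$ is the Loewner order. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral norm, the Frobenius norm and the nuclear norm. The map $\operatorname{clip}_\rho$ projects onto the centered ball of radius $\rho$. The *fidelity* of two positive semi-definite matrices is $\operatorname{Fid}(C,\Sigma):=\|\Sigma^{1/2}C^{1/2}\|_*=\operatorname{tr}\sqrt{C^{1/2}\Sigma C^{1/2}}$.

## 2 SETTING AND PRELIMINARIES

**Function class.** Throughout, $M\ge2$ and $L,B,\sigma>0$.

**Assumption 1** (Regularity). *Each $F_m$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2** (Bounded optima). *There are minimizers $v_m^\star$ of $F_m$ with $\frac1M\sum_m\|v_m^\star\|^2\le B^2$.*

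Fix any such choice of minimizers. Let $\bar v$ be their mean, let $\Theta^\star$ have columns $v_m^\star-\bar v$, and set $C:=\Theta^\star\Theta^{\star\top}/M$. Then $\operatorname{rank}C<M$ and $\|\bar v\|^2+\operatorname{tr}C\le B^2$. The heterogeneity assumption of [PM] implies $\operatorname{tr}C\le\zeta_\star^2/L^2$.

**Oracle and communication model.**

**Definition 1.** *Queried at $v$, the oracle of machine $m$ uses a fresh independent sample to return a vector with mean $\nabla F_m(v)$ and covariance $\Sigma_m(v)$, where $\operatorname{tr}\Sigma_m(v)\le\sigma^2$.*

The noise may be heavy-tailed, and it may vary with the machine and the query. There are $R$ rounds. In each round every machine makes $K$ sequential queries, and then all machines communicate. Thus $T=KR$. Algorithms may be randomized.

| Method | Optimization terms | Noise terms | Heterogeneity terms |
|---|---|---|---|
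| Consensus, accelerated mini-batch SGD | $\frac{LB^2}{R^2}$ | $\frac{\sigma B}{\sqrt{MT}}$ | $L\operatorname{tr}C$ |
| Pure local training, accelerated | $\frac{LB^2}{T^2}$ | $\frac{\sigma B}{\sqrt T}$ | none |
| Tuned additive model, $K=1$ (Bietti et al., 2022) | $\frac{LB^2}{T}$ | $\frac{\sigma B}{\sqrt{MT}}$ | $\sigma\sqrt{\operatorname{tr}C/T}$ |
| Algorithm 1 (**Theorem 1**) | $\frac{LB^2}{R^2}$ | $\frac{\sigma B}{\sqrt{MT}}$ | $\sqrt{\log M}\,\Psi$ |
| Lower bound for each $(C,\Sigma)$ (**Theorem 2**) | $\frac{LB^2}{T^2}+\min\{\frac{LB^2}{R^2\log^2M},\frac{\sigma B}{\sqrt T}\}$ | $\frac{\sigma B}{\sqrt{MT}}$ | $\Psi$ |

Table 1: Bounds on the expected error (1), up to constants, when $\sigma\le LB\sqrt T$.

**Properties of $\Psi$.** The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\operatorname{rank}C<M$ and $\operatorname{tr}\Sigma\le\sigma^2$.*

*(a) The minimum in (2) is attained. A minimizer satisfies $HCH\preceq\Lambda$ and $\operatorname{tr}(HC)\le\Psi\le2\operatorname{tr}(HC)$.*

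*(b) $\Psi\le L\operatorname{tr}C$, with equality if and only if $L^2C\preceq\Lambda$.*

*(c) $2\operatorname{Fid}(C,\Lambda)-\frac{2\sigma^2}{LT}\le\Psi\le2\operatorname{Fid}(C,\Lambda)$, and*

$$\operatorname{Fid}(C,\Lambda)\asymp\frac{\sigma\operatorname{tr}\sqrt C}{\sqrt{MT}}+\frac{\operatorname{Fid}(C,\Sigma)}{\sqrt T}\le2\sigma\sqrt{\frac{\operatorname{tr}C}{T}}.\tag{3}$$

*(d) If $C$ and $\Lambda$ have a common eigenbasis with eigenvalues $c_i$ and $\lambda_i$, then $\Psi\asymp\sum_i\min\{Lc_i,\sqrt{c_i\lambda_i}\}$.*

The two terms in (3) have different roles. The first is the cost of finding the directions in which the machines differ, and all $MT$ samples help to pay it. The second is the cost of locating each machine along those directions, using its own $T$ samples. Up to a constant, $\Psi$ never exceeds either of the earlier heterogeneity terms in Table 1.

## 3 AN ADAPTIVE PERSONALIZED ALGORITHM AND ITS ANALYSIS

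We keep the additive model, but store the personal models inside a larger matrix. For a symmetric $(d+M)\times(d+M)$ matrix $X$, let $\Theta(X)\in\mathbb R^{d\times M}$ be twice its upper right block. Define

$$J_m(x):=\begin{pmatrix}0&xe_m^\top\\e_mx^\top&0\end{pmatrix},\qquad \mathcal X:=\{X\succeq0:\|\Theta(X)\|_F\le B\sqrt M\},$$

so that $\langle J_m(x),X\rangle=\langle x,\Theta(X)e_m\rangle$. Let $D(X,X'):=\operatorname{tr}(X\log X-X\log X'-X+X')$ be the matrix relative entropy. The parameters are

$$q=\lceil\log_2(2M)\rceil,\quad n=2q-1,\quad b=\Big\lfloor\frac K{2n}\Big\rfloor,\quad s=\frac\sigma{\sqrt b},\quad\rho=20s\sqrt R,$$

$$\tau=\frac{40\rho}{nR},\qquad\lambda_0=\frac{16L}{R^2}+\frac\sigma{B\sqrt{MT}},\qquad a_r=\frac{2r}{R(R+1)}.$$

---

**Algorithm 1** Personalization with a learned geometry

---

**Initialize** $w_0=0$, $X_0=\frac BMI$ and $V_0=Y_0=0$. **For** $r=1,\dots,R$:

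1. Set $Q_r=\frac{r-1}{r+1}V_{r-1}+\frac2{r+1}Y_{r-1}$.
2. Machine $m$ computes $2n$ independent mini-batch gradients $g_{m,1},\dots,g_{m,2n}$ at $Q_re_m$, each of batch size $b$, and **communicates** them.
3. For each $m$, the server finds a smallest ball that is centered at one of $g_{m,1},\dots,g_{m,n}$ and contains $q$ of them. Let $z_m$ be the average of those $q$ vectors.
4. For $i\in[n]$, set $x_{m,i}=\operatorname{clip}_\rho(g_{m,n+i}-z_m)$ and $P_{m,i}=\operatorname{diag}\big(x_{m,i}x_{m,i}^\top,\ (\|x_{m,i}\|^2+s^2)e_me_m^\top\big)$. Form
$$G_r=\sum_{m,i}\Big[\frac{a_r}nJ_m(z_m+x_{m,i})+\frac\tau{8\rho^2}P_{m,i}\Big].$$
5. **Shared model:** $w_r=\operatorname{clip}_B(w_{r-1}-a_r\bar g_r/\lambda_0)$, where $\bar g_r$ averages all gradients of the round.
6. **Personal models:**
$$X_r=\arg\min_{X\in\mathcal X}\ \langle G_r,X\rangle+\tau D(X,X_{r-1})+\frac{4L}{R^2}\|\Theta(X)-\Theta(X_{r-1})\|_F^2.$$
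7. Set $Y_r=w_r\mathbf 1^\top+\Theta(X_r)$ and $V_r=\frac{r-1}{r+1}V_{r-1}+\frac2{r+1}Y_r$.

**Output** $V_R$.

---

Each machine sends $O(\log M)$ vectors per round, and the server solves one convex program.

Earlier min-max results for personalization use scalar measures of dissimilarity. Chen et al. (2023) prove a dichotomy between FedAvg and local training for strongly convex losses, and Yu et al. (2025) study the communication cost of a regularized formulation. Even et al. (2022) work with bounds on pairwise dissimilarities. For linear problems, Labbi et al. (2026) adapt to unknown heterogeneity and obtain a speedup when it is small.

The closest upper bounds come from multi-task learning. For linear predictors with Lipschitz losses, Maurer & Pontil (2013) bound the excess risk over a nuclear-norm ball of known radius. Their bound scales with the top eigenvalue of the data covariance, so one strong direction removes the speedup even when it is orthogonal to all the optima. Laforgue et al. (2022) adapt to an unknown nuclear norm. Khodak et al. (2019) meta-learn a preconditioner and approach a term of the form $\operatorname{Fid}(C,\Sigma)/\sqrt T$, with uncentered gradient moments in place of $\Sigma$. Their additive cost is $\tilde O(M^{-1/8}T^{-1/2})$ in our notation. To our knowledge, no earlier result gives matching bounds for every $(C,\Sigma)$ or an algorithm attaining them adaptively.

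Algorithm 1 uses several known tools:

- the acceleration scheme of Lan (2012);
- matrix exponentiated gradients (Tsuda et al., 2005), with a positive semi-definite lifting (Hazan et al., 2012) and a second-order correction (Steinhardt & Liang, 2014);
- a majority-ball center in the style of Hsu & Sabato (2016).

Formula (2) is related to the variational form of the nuclear norm used by Argyriou et al. (2008).

### 3.1 ONE ALGORITHM FOR EVERY INSTANCE

Let $\bar\Sigma:=\frac1{MR}\sum_{r,m}\mathbb E\,\Sigma_m(Q_re_m)$ be the average noise covariance met by Algorithm 1, and let $\bar\Lambda:=(\bar\Sigma+\sigma^2I/M)/T$. These matrices are deterministic, and $\operatorname{tr}\bar\Sigma\le\sigma^2$.

**Theorem 1** (Adaptive Upper Bound). *Under Assumptions 1 and 2, let $K\ge2n$. For every $u$ and $U$ with $\|u\|\le B$ and $\|U\|_F\le B\sqrt M$,*

$$\mathbb E\operatorname{err}(V_R)-\operatorname{err}(u\mathbf 1^\top+U)\lesssim\frac{LB^2}{R^2}+\frac{\sigma B}{\sqrt{MT}}+\sqrt{\frac{\log M}M}\,\|\bar\Lambda^{1/2}U\|_*.\tag{4}$$

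*In particular,*

$$\mathbb E\operatorname{err}(V_R)\lesssim\frac{LB^2}{R^2}+\frac{\sigma B}{\sqrt{MT}}+\sqrt{\log M}\ \Psi(C,\bar\Sigma).\tag{5}$$

The bound does not involve the dimension. Since $\Psi$ is monotone, $\bar\Sigma$ may be replaced by any matrix that dominates it. The condition on $K$ asks for only $O(\log M)$ queries per round, and it can be met by merging rounds.

For example, let the optima lie in an unknown affine subspace of dimension $k$, as they do when there are $k+1$ unknown clusters. Suppose $\bar\Sigma$ has variance at most $\sigma^2/M$ along each direction of that subspace. Then the last term of (5) is $O(\sigma B\sqrt{k\log M/(MT)})$. This holds even when the optima are $\Theta(B)$ apart and $\|\bar\Sigma\|\asymp\sigma^2$. In that case, bounds based on $\zeta_\star$ or on the top eigenvalue give no speedup.

The proof gives a separate job to each regularizer in line 6. The Euclidean term pays for smoothness, which keeps the optimization term free of $M$. The entropy pays for noise. The penalties $P_{m,i}$ make a matrix exponential non-increasing in expectation whatever the noise covariance is, and they charge the comparator only for noise in the directions it uses.

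### 3.2 THE MIN-MAX RATE AND THE THREE REGIMES

**Does $\Psi$ measure the difficulty of the problem, or only the behavior of one algorithm?** To answer this, we fix both matrices and reveal them to the algorithm.

Let $C,\Sigma\succeq0$ be $d\times d$ matrices with $\operatorname{rank}C<M$, $\operatorname{tr}C\le B^2/2$ and $\operatorname{tr}\Sigma\le\sigma^2$. The class $\mathcal P(C,\Sigma)$ contains all instances of Section 2 on $\mathbb R^d\times\mathbb R^{d'}$, for any $d'\ge0$, such that:

- the optima have covariance $\operatorname{diag}(C,0)$;
- at every query, the first $d$ coordinates of the noise have covariance at most $\Sigma+\sigma^2I/M$.

Let $\mathcal E^\star$ be the min-max expected error over this class.

**Theorem 2** (Min-max Rate for Every Geometry). *For every such pair, $\mathcal E^\star\ge\Psi(C,\Sigma)/40$. This holds already for quadratics with a common known Hessian, Gaussian noise and unlimited communication. If $\sigma\le LB\sqrt T$, then*

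$$\mathcal E^\star\lesssim\frac{LB^2}{T^2}+\min\Big\{\frac{LB^2}{R^2},\frac{\sigma B}{\sqrt T}\Big\}+\frac{\sigma B}{\sqrt{MT}}+\Psi(C,\Sigma),\tag{6}$$

*and the reverse inequality holds with $R^2\log^2M$ in place of $R^2$.*

The first three terms, including the logarithmic gap, are those of the homogeneous problem (Woodworth et al., 2021). Heterogeneity adds exactly $\Psi$. The minimizer $H$ of (2) drives both bounds: $H^{-1}-I/L$ is the optimal preconditioner for the personal models, and $H/5$ is the Hessian of the hard instance.

Every instance in $\mathcal P(C,\Sigma)$ has noise-weighted heterogeneity at most $2\Psi(C,\Sigma)$, as one sees by using $\operatorname{diag}(H,LI)$ in (2). Now run Algorithm 1 if $LB^2/R^2\le\sigma B/\sqrt T$, and pure local training otherwise. For $K\ge2n$, this one rule attains (6) on all classes simultaneously, with $\Psi$ multiplied by $\sqrt{\log M}$.

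Let $\mathcal E^{\rm loc}$ be the min-max error among algorithms that never communicate. Let $\mathcal E^{\rm con}$ be the min-max error among algorithms that output a single model for all machines.

**Corollary 1** (Three Regimes). *Suppose $\sigma\le LB\sqrt T$ and $LB^2/R^2\le\sigma B/\sqrt{MT}$. On every class $\mathcal P(C,\Sigma)$,*

$$\mathcal E^{\rm loc}\asymp\frac{\sigma B}{\sqrt T},\qquad\mathcal E^\star\asymp\frac{\sigma B}{\sqrt{MT}}+\Psi,\qquad\mathcal E^{\rm con}\asymp\frac{\sigma B}{\sqrt{MT}}+L\operatorname{tr}C.$$

*Hence, along any sequence of such problems with $M\to\infty$:*

1. *pure local training is optimal up to constants if and only if $\Psi\gtrsim\sigma B/\sqrt T$;*
2. *a consensus model is optimal up to constants if and only if $L\operatorname{tr}C\lesssim\Psi+\sigma B/\sqrt{MT}$;*
3. *in all other cases, an optimal method must both communicate and personalize.*

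By (3), the first regime requires optima that either spread over $\Omega(M)$ directions or spread in the same directions as the noise. By Lemma 1(b), the second regime includes every problem with $L^2C\preceq\Lambda$, where the differences between machines lie below the noise level in every direction.

In the example from Section 1, $C=B^2e_1e_1^\top/4$. Lemma 1(d) gives $\Psi\asymp\sigma B/\sqrt T$ for $\Sigma=\sigma^2e_1e_1^\top$, and $\Psi\asymp\sigma B/\sqrt{MT}$ for $\Sigma=\sigma^2e_2e_2^\top$. The optima and the noise spectrum agree in the two cases, so no notion built from these alone can locate the regimes.

### 3.3 THE PRICE OF NOT KNOWING THE GEOMETRY

Two features of Theorem 1 might look like artifacts: the floor $\sigma^2I/M$ in $\Lambda$, which we also allowed in $\mathcal P(C,\Sigma)$, and the factor $\sqrt{\log M}$. Both are forced on an algorithm that does not know $C$.

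**Theorem 3** (Limits of Adaptation). *The following hold for every algorithm, with unlimited communication.*

*(a) Fix $M$ points with mean zero and covariance $C$, where $\operatorname{tr}C\le B^2$, and let $d$ be any multiple of $M$. There is an instance on $\mathbb R^d$ whose optima are an isometric copy of these points, whose average noise covariance is $\sigma^2I/d$, and on which*

$$\mathbb E\operatorname{err}\ge\frac1{14}\Big(\frac{\sigma\operatorname{tr}\sqrt C}{\sqrt{MT}}-\frac{\sigma^2}{4LT}\Big).$$

*(b) Let $M\ge4$ and $\sigma^2\log M\le L^2B^2T$. There is an instance on $\mathbb R^M$ with average noise covariance $\Sigma=\sigma^2I/M$ on which*

$$\mathbb E\operatorname{err}\gtrsim\sqrt{\log M}\,\Big(\frac{\sigma B}{\sqrt{MT}}+\Psi(C,\Sigma)\Big).$$

In part (a) the fidelity with the noise tends to zero as $d\to\infty$. The first term of (3) nevertheless remains, even if all pairwise distances between the optima are known.

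### 3.4 THE ROLE OF OVER-PARAMETERIZATION

The authors of [PM] attribute the benefit of personalization to over-parameterization. Our results suggest that the choice of redundant parameters decides which structure an algorithm can exploit. The diagonal blocks of $X$ do not enter the models, but they store the geometry learned so far. The plain additive model treats all directions alike, and its guarantee depends on $C$ only through $\operatorname{tr}C$.

We finish by proving that guarantee. In the personalized Local SGD of [PM], machine $m$ draws a gradient $g$ at $w^m+\theta_m$. It subtracts $\eta g$ from its copy $w^m$ of the shared model and $\alpha\eta g$ from $\theta_m$. With outer step size one, the copies $w^m$ are averaged every $K$ steps. We start from zero and let each machine output the average of its $T$ query points.

**Proposition 1** (Personalized Local SGD). *Under Assumptions 1 and 2, let $\operatorname{tr}C\le\Delta^2$ with $0<\Delta\le B$. For suitable $\alpha$ and $\eta$,*

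$$\mathbb E\operatorname{err}\lesssim\frac{LB^2}T+\frac{\sigma B}{\sqrt{MT}}+\frac{(L\sigma^2B^4)^{1/3}}{K^{1/3}R^{2/3}}+\frac{\sigma\Delta}{\sqrt T}.$$

Conjecture 1 of [PM] asks for the rate $MLB^2/T+\sigma B/\sqrt{MT}+\chi_1(\sigma,K,R)+\chi_2(\zeta_\star,R)$, where $\chi_1$ vanishes as $K$ or $R$ grows and $\chi_2$ vanishes as $R$ grows. It follows by taking $\Delta=\min\{B,\zeta_\star/L+B/\sqrt M\}$ and using $\frac{\sigma\zeta_\star}{L\sqrt T}\le\frac{\sigma^2}{LK\sqrt R}+\frac{\zeta_\star^2}{L\sqrt R}$. Read literally, the conjecture would also allow the local-training term $\sigma B/\sqrt T$ as $\chi_1$. Proposition 1 gives the substantive version: the homogeneous Local SGD rate, plus a term that vanishes with $\Delta$.

## 4 CONCLUSION AND DISCUSSION

For smooth convex objectives, the cost of heterogeneity is the quantity $\Psi$ in (2). It separates the regimes of local, personalized and consensus training. One algorithm attains it on every instance, up to an optimal factor $\sqrt{\log M}$.

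Our results have limits. Algorithm 1 needs $L$, $B$ and $\sigma$, and its server step is a matrix program of order $d+M$, which is too expensive for large models. The guarantees concern the average over machines. We have not characterized the faster rates available under strong convexity, and we have not closed the $\log^2M$ gap inherited from the homogeneous problem.

## REFERENCES

[PM] *Personalization Mitigates the Perils of Local SGD for Heterogeneous Distributed Learning.* Manuscript.

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.

A. Argyriou, T. Evgeniou and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.

A. Bietti, C.-Y. Wei, M. Dudík, J. Langford and Z. S. Wu. Personalization improves privacy–accuracy tradeoffs in federated learning. *ICML*, 2022.

S. Chen, Q. Zheng, Q. Long and W. J. Su. Minimax estimation for personalized federated learning: an alternative between FedAvg and local training? *JMLR*, 2023.

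M. Even, L. Massoulié and K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097, 2022.

E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

M. Khodak, M.-F. Balcan and A. Talwalkar. Adaptive gradient-based meta-learning methods. *NeurIPS*, 2019.

S. Labbi, P. Mangold and E. Moulines. Best of both worlds in federated LSA: speedup when possible, personalization always. arXiv:2610.11555, 2026.

P. Laforgue, A. Della Vecchia, N. Cesa-Bianchi and L. Rosasco. AdaTask: adaptive multitask online learning. arXiv:2205.15802, 2022.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. *COLT*, 2013. arXiv:1212.1496.

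J. Steinhardt and P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*, 2014.

K. Tsuda, G. Rätsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021. arXiv:2102.01583.

X. Yu, Z. He, Y. Sun, L. Xue and R. Li. Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. *ICML*, 2025.

# A MISSING DETAILS FROM SECTION 2

*Proof of Lemma 1.* Substitute $A=H^{-1}-I/L$. Then $\Psi$ is the minimum over $A\succeq0$ of

$$\operatorname{tr}\big((A+I/L)^{-1}C\big)+\operatorname{tr}(A\Lambda).$$

This function is convex, and it is coercive because $\Lambda\succ0$. Its gradient is $\Lambda-HCH$. So a minimizer exists, and $A$ is one if and only if

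$$HCH\preceq\Lambda\quad\text{and}\quad\operatorname{tr}(A\Lambda)=\operatorname{tr}(HAHC).\tag{7}$$

Since $HAH=H-H^2/L\preceq H$, part (a) follows. Part (b) is (7) at $A=0$. For (d), the matrix $H$ with eigenvalues $\min\{L,\sqrt{\lambda_i/c_i}\}$ satisfies (7), and we apply (a).

For (c), (7) gives $(C^{1/2}HC^{1/2})^2\preceq C^{1/2}\Lambda C^{1/2}$. Hence $\operatorname{tr}(HC)\le\operatorname{Fid}(C,\Lambda)$, which proves the upper bound. For the lower bound, let $\Pi$ project onto the range of $\Lambda^{1/2}C^{1/2}$. Its rank is below $M$, so $\operatorname{tr}(\Pi\Lambda)\le2\sigma^2/T$. Using $2\|XY\|_*\le\|X\|_F^2+\|Y\|_F^2$,

$$2\operatorname{Fid}(C,\Lambda)=2\big\|\Pi\Lambda^{1/2}H^{-1/2}\cdot H^{1/2}C^{1/2}\big\|_*\le\operatorname{tr}(A\Lambda)+\frac{\operatorname{tr}(\Pi\Lambda)}L+\operatorname{tr}(HC).$$

The equivalence in (3) holds because $\operatorname{tr}\sqrt{\cdot}$ is monotone and subadditive on positive semi-definite matrices. The final inequality is Cauchy–Schwarz, with $\operatorname{rank}C<M$. $\square$

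**A comparator.** For a minimizer $H$, set $U_H:=AH\Theta^\star=(I-H/L)\Theta^\star$. Then $\|U_H\|_F\le\|\Theta^\star\|_F\le B\sqrt M$. Writing $A^+$ for the pseudo-inverse, we have

$$\operatorname{err}(\bar v\mathbf 1^\top+U_H)\le\frac\Psi2,\qquad\operatorname{tr}(U_H^\top A^+U_H)\le M\Psi,\qquad\|\Lambda^{1/2}U_H\|_*\le\sqrt M\,\Psi.\tag{8}$$

Indeed, smoothness bounds the first quantity by $\operatorname{tr}(H^2C)/(2L)$. The second equals $M\operatorname{tr}(HAHC)$. The third is at most $\|\Lambda^{1/2}A^{1/2}\|_F\,\|A^{1/2}H\Theta^\star\|_F$.

# B MISSING DETAILS FROM SECTION 3

## B.1 TWO STANDARD LEMMAS

Both lemmas follow Lan (2012). Let $f(V)=\sum_mF_m(v_m)$, which is convex and $L$-smooth in the Frobenius norm. Write $\nabla_r=\nabla f(Q_r)$. Note that $\sum_ra_r=1$ and $a_r\le2/R$.

**Lemma 2.** *For any sequence $Y_0,\dots,Y_R$, define $Q_r$ and $V_r$ as in Algorithm 1. Then for every $Z$,*

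$$f(V_R)-f(Z)\le\sum_r\Big[a_r\langle\nabla_r,Y_r-Z\rangle+\frac{2L}{R^2}\|Y_r-Y_{r-1}\|_F^2\Big].$$

*Proof.* Let $S_r=a_1+\dots+a_r$. Then $S_rV_r=S_{r-1}V_{r-1}+a_rY_r$ and $V_r-Q_r=\frac{a_r}{S_r}(Y_r-Y_{r-1})$. Smoothness at $Q_r$, followed by convexity, gives

$$S_rf(V_r)\le S_{r-1}f(V_{r-1})+a_rf(Z)+a_r\langle\nabla_r,Y_r-Z\rangle+\frac{La_r^2}{2S_r}\|Y_r-Y_{r-1}\|_F^2.$$

Use $a_r^2/S_r\le4/R^2$ and sum over $r$. $\square$

**Lemma 3.** *Let $|\cdot|$ be a Euclidean norm on a subspace, and let $\mathcal Y\ni0$ be a closed convex subset of it. Let $y_0=0$ and $y_r=\arg\min_{y\in\mathcal Y}a_r\langle g_r,y\rangle+\frac12|y-y_{r-1}|^2$. Suppose that, given the past, $g_r$ has mean $\mu_r$ and variance at most $\varsigma^2$ in the dual norm. Then for $u\in\mathcal Y$,*

$$\mathbb E\sum_r\Big[a_r\langle\mu_r,y_r-u\rangle+\frac14|y_r-y_{r-1}|^2\Big]\le\frac{|u|^2}2+\frac{2\varsigma^2}R.$$

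*Proof.* Optimality of $y_r$ gives

$$a_r\langle g_r,y_r-u\rangle+\tfrac12|y_r-y_{r-1}|^2\le\tfrac12|u-y_{r-1}|^2-\tfrac12|u-y_r|^2.$$

The term $\langle\mu_r-g_r,y_{r-1}-u\rangle$ has mean zero. Also $\mathbb E\,a_r\langle\mu_r-g_r,y_r-y_{r-1}\rangle\le a_r^2\varsigma^2+\frac14\mathbb E|y_r-y_{r-1}|^2$. Sum over $r$ and use $\sum_ra_r^2\le2/R$. $\square$

We can now dispose of the shared model. Suppose $Y_r=w_r\mathbf 1^\top+\Theta_r$, with $w_r$ as in line 5 and any personal models $\Theta_r$. Suppose also that $\bar g_r$ averages at least $K/2$ samples per machine, as it does in Algorithm 1. In Lemma 2, use

$$\|Y_r-Y_{r-1}\|_F^2\le2M\|w_r-w_{r-1}\|^2+2\|\Theta_r-\Theta_{r-1}\|_F^2.$$

Apply Lemma 3 to $w_r$, with $|\cdot|^2=\lambda_0\|\cdot\|^2$ and $\varsigma^2=2\sigma^2/(MK\lambda_0)$. For $\|u\|\le B$ this yields

$$\mathbb E\operatorname{err}(V_R)-\operatorname{err}(u\mathbf 1^\top+U)\le\frac{8LB^2}{R^2}+\frac{5\sigma B}{\sqrt{MT}}+\frac{\operatorname{Reg}(U)}M,\tag{9}$$

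where

$$\operatorname{Reg}(U):=\mathbb E\sum_r\Big[a_r\langle\nabla_r,\Theta_r-U\rangle+\frac{4L}{R^2}\|\Theta_r-\Theta_{r-1}\|_F^2\Big].$$

## B.2 PROOF OF THEOREM 1

We bound $\operatorname{Reg}(U)$ for $\Theta_r=\Theta(X_r)$. Put $\nu=s/\sqrt R$. Then $\rho=20\nu R$ and $\tau=800\nu/n$. Since $b\ge K/(4n)$, we also have $\nu\le2\sigma\sqrt{n/T}$.

**Step 1: the centers.** Fix a round $r$ and a machine $m$, and condition on earlier rounds. The errors $\xi_i=g_{m,i}-\nabla_re_m$ are independent and have mean zero. Their common covariance is $\Sigma':=\Sigma_m(Q_re_m)/b$, with $\operatorname{tr}\Sigma'\le s^2$.

Let $y_m=\nabla_re_m-z_m$. The vector $-y_m$ is an average of $q$ of $\xi_1,\dots,\xi_n$. Hence $y_my_m^\top\preceq\frac1q\sum_{i\le n}\xi_i\xi_i^\top$, and

$$\mathbb E\,y_my_m^\top\preceq2\Sigma'.\tag{10}$$

Let $t$ be the median of $\|\xi_1\|,\dots,\|\xi_n\|$. At least $q$ of these gradients lie within $t$ of the true gradient, so the ball in line 3 has radius at most $2t$. Since $2q>n$, that ball contains one of them. Therefore $\|y_m\|\le5t$. By Chebyshev's inequality, for every $v>0$,

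$$\mathbb P(\|y_m\|>v)\le\binom nq\Big(\frac{25s^2}{v^2}\Big)^q\le(4R)^{-q}(\rho/v)^{2q}.$$

We integrate this tail, using $q\ge2$ and $2^q\ge2M$:

$$\mathbb E\big[\|y_m\|^2\,\mathbb 1\{\|y_m\|>\rho\}\big]\le2\rho^2(4R)^{-q}\le200\nu^2/M^2.\tag{11}$$

**Step 2: the clipping bias.** Let $\mathbb E'$ denote expectation given the earlier rounds and all centers of round $r$. Under this conditioning the vectors $x_{m,i}$ are independent. Write $x=x_{m,i}$ and $P=P_{m,i}$, and define

$$\tilde y_m=\begin{cases}y_m&\text{if }\|y_m\|\le\rho,\\ \mathbb E'x&\text{otherwise,}\end{cases}\qquad\beta=\tilde y_m-\mathbb E'x.$$

In both cases $\|\tilde y_m\|\le\rho$. We claim that

$$\beta\beta^\top\preceq(s/\rho)^2\,\mathbb E'xx^\top.\tag{12}$$

In the second case $\beta=0$. In the first case $y_m+\xi_{n+i}=(1+\kappa)x$, where

$$\kappa=\big(\|y_m+\xi_{n+i}\|/\rho-1\big)_+\le\|\xi_{n+i}\|/\rho.$$

So $\beta=\mathbb E'[\kappa x]$, and (12) is Cauchy–Schwarz.

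For every $c>0$ we have $\pm J_m(\beta)\preceq\operatorname{diag}(c\beta\beta^\top,c^{-1}e_me_m^\top)$. Taking $c=\rho/s^2$ and using (12) gives the first inequality below. The second follows from (12), $s\le\rho$ and the identity $J_m(v)^2=\operatorname{diag}(vv^\top,\|v\|^2e_me_m^\top)$:

$$\pm J_m(\beta)\preceq\mathbb E'P/\rho,\qquad\mathbb E'J_m(\tilde y_m-x)^2\preceq2\,\mathbb E'P.\tag{13}$$

Let $\tilde\nabla_r$ have columns $z_m+\tilde y_m$. Since $\|y_m-\tilde y_m\|\le2\|y_m\|\mathbb 1\{\|y_m\|>\rho\}$, inequality (11) gives

$$\mathbb E\|\nabla_r-\tilde\nabla_r\|_F\le29\nu/\sqrt M.\tag{14}$$

**Step 3: a matrix exponential bound.** Define $N_r:=a_r\sum_mJ_m(\tilde\nabla_re_m)-G_r$. Then $N_r=\tau\sum_{m,i}W_{m,i}$, where

$$W_{m,i}=\frac\vartheta\rho J_m(\tilde y_m-x_{m,i})-\frac{P_{m,i}}{8\rho^2},\qquad\vartheta=\frac{a_rR}{40}\le\frac1{20}.$$

Because $\|P\|\le2\rho^2$, each $W=W_{m,i}$ has norm at most one. So $e^W\preceq I+W+W^2$. Now use (13), the bound $P^2\preceq2\rho^2P$, and $(X+Y)^2\preceq2X^2+2Y^2$ for symmetric $X,Y$:

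$$\mathbb E'e^W\preceq I+\Big(\vartheta-\frac18+4\vartheta^2+\frac1{16}\Big)\frac{\mathbb E'P}{\rho^2}\preceq I.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. Applying it to one independent summand at a time, as in Ahlswede & Winter (2002), gives

$$\mathbb E'\operatorname{tr}\exp(\log X_{r-1}+N_r/\tau)\le\operatorname{tr}X_{r-1}.$$

The conjugate of the relative entropy is

$$\max_{X\succeq0}\ \langle Y,X\rangle-D(X,X')=\operatorname{tr}\exp(\log X'+Y)-\operatorname{tr}X'.\tag{15}$$

Although $X_r$ depends on $N_r$, the last two displays imply

$$\mathbb E\big[\langle N_r,X_r\rangle-\tau D(X_r,X_{r-1})\big]\le0.\tag{16}$$

We check that these expressions are well defined. Each $X_r$ is positive definite: $X_r+tI$ is feasible, and at a singular $X_r$ the objective would have slope $-\infty$ in $t$. For integrability, compare the objective of line 6 at $X_r$ and at $X_{r-1}$. This bounds $D(X_r,X_{r-1})$ by an integrable variable plus a constant times $\operatorname{tr}X_{r-1}$. Taking $Y=I$ in (15) gives $\operatorname{tr}X_r\le D(X_r,X_{r-1})+(e-1)\operatorname{tr}X_{r-1}$. Since $N_r$ is bounded, all terms in (16) are integrable by induction.

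We also need the mean of $N_r$. By (13),

$$-\mathbb E'N_r\preceq\frac7{\rho nR}\sum_{m,i}\mathbb E'P_{m,i}.$$

Clipping only shortens a vector. So, given the earlier rounds, (10) yields $\mathbb E\,xx^\top\preceq\mathbb E\,y_my_m^\top+\Sigma'\preceq3\Sigma'$. Summing over $i$, $m$ and $r$,

$$-\sum_r\mathbb EN_r\preceq\frac7\rho\operatorname{diag}\Big(\frac{3M\bar\Sigma}b,\ 4s^2I_M\Big)\preceq2\nu\operatorname{diag}\Big(\frac{M\bar\Sigma}{\sigma^2},\ I_M\Big).\tag{17}$$

**Step 4: lifting the comparator.** Let $\Gamma=I+M\bar\Sigma/\sigma^2=MT\bar\Lambda/\sigma^2$ and $h=\|\Gamma^{1/2}U\|_*$. Take a singular value decomposition $\frac12\Gamma^{1/2}U=O_1SO_2^\top$ with $S$ square. With $\epsilon=B/M$, set

$$X^\circ=\begin{pmatrix}\Gamma^{-1/2}O_1\\O_2\end{pmatrix}S\begin{pmatrix}\Gamma^{-1/2}O_1\\O_2\end{pmatrix}^{\!\top},\qquad X^\star=X^\circ+\epsilon I.$$

The matrix $X^\star$ is deterministic, lies in $\mathcal X$, and has $\Theta(X^\star)=U$. Moreover $\operatorname{tr}X^\circ\le\langle\operatorname{diag}(\Gamma,I),X^\circ\rangle=h$. The last block-diagonal matrix in (17) has trace at most $2M$, so

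$$-\sum_r\mathbb E\langle N_r,X^\star\rangle\le2\nu(h+2B).\tag{18}$$

Since $\Gamma\preceq(M+1)I$ and $\|U\|_*\le MB$, we have $1+h/\epsilon\le(2M)^3$. If $\chi_j$ are the eigenvalues of $X^\circ$, then

$$D(X^\star,X_0)=\sum_j\big[(\chi_j+\epsilon)\log(1+\chi_j/\epsilon)-\chi_j\big]\le h\log(1+h/\epsilon)\le3nh.\tag{19}$$

Zero eigenvalues contribute nothing to this sum, which is why the dimension does not appear.

**Step 5: summing.** Let $\mathcal D_r=\tau D(X^\star,X_r)+\frac{4L}{R^2}\|U-\Theta_r\|_F^2\ge0$. Optimality in line 6 and the three-point identity for Bregman divergences give

$$\langle G_r,X_r-X^\star\rangle+\tau D(X_r,X_{r-1})+\frac{4L}{R^2}\|\Theta_r-\Theta_{r-1}\|_F^2\le\mathcal D_{r-1}-\mathcal D_r.$$

By the definition of $N_r$,

$$\langle G_r,X_r-X^\star\rangle=a_r\langle\tilde\nabla_r,\Theta_r-U\rangle-\langle N_r,X_r\rangle+\langle N_r,X^\star\rangle.$$

Sum over $r$, take expectations, and apply (16), (18) and (19). Replacing $\tilde\nabla_r$ by $\nabla_r$ costs at most $58\nu B$ in total, by (14) and $\|\Theta_r-U\|_F\le2B\sqrt M$. We obtain

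$$\operatorname{Reg}(U)\le\frac{4LMB^2}{R^2}+2402\,\nu h+62\,\nu B.$$

Finally, $\nu h/M\le2\sqrt{n/M}\,\|\bar\Lambda^{1/2}U\|_*$, $\ \nu B/M\lesssim\sigma B/\sqrt{MT}$ and $n\lesssim\log M$. Together with (9), this proves (4). Taking $u=\bar v$ and $U=U_H$, with $H$ optimal for $(C,\bar\Sigma)$, and using (8) proves (5). $\square$

## B.3 PROOF OF THEOREM 2

Let $H$ minimize (2), and let $A=H^{-1}-I/L$.

**The hard instances.** Take $d'=0$ and $p=M-1$. Write $MC=WW^\top$ with $W\in\mathbb R^{d\times p}$. Let $E\in\mathbb R^{p\times M}$ have orthonormal rows orthogonal to $\mathbf 1$. Draw a $p\times p$ orthogonal matrix $O$ from the Haar measure, and set

$$v_m^\star=WOEe_m,\qquad F_m(v)=\tfrac1{10}(v-v_m^\star)^\top H(v-v_m^\star).$$

For every $O$, the optima have mean zero and covariance $C$. At its $t$-th query $v$, machine $m$ receives

$$\tfrac15Hv-\sqrt{\tfrac T{2M}}\,HWy_{m,t},\qquad y_{m,t}=\tfrac15\sqrt{\tfrac{2M}T}\,OEe_m+\zeta_{m,t},$$

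where the $\zeta_{m,t}\sim\mathcal N(0,I_p)$ are independent.

This oracle is unbiased. By Lemma 1(a), its covariance is $\frac T2HCH\preceq\frac12(\Sigma+\sigma^2I/M)$. That covariance has rank below $M$, so its trace is at most $\frac12(\operatorname{tr}\Sigma+\sigma^2)\le\sigma^2$. Thus every instance lies in $\mathcal P(C,\Sigma)$. The output of any algorithm is a function of $y=(y_{m,t})$ and of independent randomness.

**The data reveal little about $O$.** Let $Z=OP$ be the polar decomposition of a standard Gaussian $p\times p$ matrix. Then $O$ is Haar distributed and independent of $P$, and $\mathbb EP=cI$ for some $c>0$. We have $\mathbb E\operatorname{tr}P^2=p^2$ and $\mathbb E\operatorname{tr}P^4=p^2(2p+1)\le3p^3$. Hölder's inequality then gives $(\mathbb E\operatorname{tr}P)^2\ge p^3/3$, so $c^2\ge p/3$. Since $O=\mathbb E[Z\mid O]/c$, Jensen's inequality yields

$$\log\mathbb E\,e^{\langle N,O\rangle}\le\frac3{2p}\|N\|_F^2\quad\text{for every }N.$$

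Let $\bar O=\mathbb E[O\mid y]$. Apply the Donsker–Varadhan inequality to the posterior, with $N=p\bar O/3$. It shows that the Kullback–Leibler divergence of the posterior from the prior is at least $\frac p6\|\bar O\|_F^2$. Comparing the law of $y$ given $O$ with a standard Gaussian bounds the mutual information:

$$I(O;y)\le\frac T2\cdot\frac{2M}{25T}\|E\|_F^2=\frac{Mp}{25}.$$

Hence $\mathbb E\|\bar O\|_F^2\le6M/25\le p/2$.

The law of $(O,y)$ is invariant under left multiplication by a fixed orthogonal matrix. So $\mathbb E\,\bar O\bar O^\top$ is a multiple of the identity, and

$$\mathbb E(O-\bar O)(O-\bar O)^\top=I-\mathbb E\,\bar O\bar O^\top\succeq I/2.$$

The posterior mean minimizes expected quadratic loss. Therefore every algorithm satisfies

$$\mathbb E\operatorname{err}\ge\frac1{10M}\,\mathbb E\big\|H^{1/2}W(O-\bar O)E\big\|_F^2\ge\frac{\operatorname{tr}(HC)}{20}\ge\frac\Psi{40}.$$

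**The remaining lower bounds.** We use Theorem 1 of Woodworth et al. (2021). It states that for $M\ge2$ and any randomized algorithm with intermittent communication, the following exist in high enough dimension: a convex $L$-smooth objective $F$, common to all machines, with a minimizer of norm at most $B$, and an oracle of variance at most $\sigma^2$, on which the expected error is at least a constant times

$$\frac{LB^2}{T^2}+\min\Big\{\frac{\sigma B}{\sqrt{MT}},LB^2\Big\}+\min\Big\{\frac{LB^2}{R^2\log^2M},\frac{\sigma B}{\sqrt T}\Big\}.\tag{20}$$

Apply it with radius $B/\sqrt2$. Fix known points $\theta_m\in\mathbb R^d$ with mean zero and covariance $C$, and set

$$F_m(x,x')=\tfrac L2\|x-\theta_m\|^2+F(x'),\tag{21}$$

with noise only in $x'$. This instance lies in $\mathcal P(C,\Sigma)$. By convexity, averaging the $x'$-components of the personalized outputs gives a point whose error on $F$ is at most (1). So (20) is also a lower bound on $\mathcal E^\star$, up to a constant.

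**The upper bound.** First use line 5 for the shared model, with all $K$ samples of each round. For the personal models, use the update of Lemma 3 with the mini-batch gradients. Take $\mathcal Y$ to be the matrices whose columns lie in $\operatorname{range}(A)\times\{0\}$, with norm

$$|\Theta|^2=\operatorname{tr}(\Theta^\top A^+\Theta)+\frac{16L}{R^2}\|\Theta\|_F^2.$$

The dual variance is at most $M\operatorname{tr}(A\,T\Lambda)/K\le MR\Psi$. Lemma 3 and (8) give $\operatorname{Reg}(U_H)/M\le\frac52\Psi+8LB^2/R^2$. By (8) and (9), the error is $O(LB^2/R^2+\sigma B/\sqrt{MT}+\Psi)$.

Alternatively, apply Lemmas 2 and 3 directly to $Y$, with $T$ steps of one sample each, no constraint, and $|Y|^2=\big(8L/T^2+\sigma/(B\sqrt T)\big)\|Y\|_F^2$. The updates decouple across machines, so this is pure local training. Its error is $O(LB^2/T^2+\sigma B/\sqrt T)$. The better of the two methods gives (6). $\square$

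## B.4 PROOF OF COROLLARY 1

The estimate for $\mathcal E^\star$ is Theorem 2, and the upper bound on $\mathcal E^{\rm loc}$ was just proved. For the lower bound on $\mathcal E^{\rm loc}$, consider the instances (21). Running the local procedure of a uniformly random machine is a valid randomized algorithm for the two-machine homogeneous problem. So (20) with $M=2$ gives $\mathcal E^{\rm loc}\gtrsim\sigma B/\sqrt T$.

For the upper bound on $\mathcal E^{\rm con}$, use (9) with $\Theta_r=U=0$ and $u=\bar v$, noting that $\operatorname{err}(\bar v\mathbf 1^\top)\le\frac L2\operatorname{tr}C$. Conversely, $\mathcal E^{\rm con}\ge\mathcal E^\star$, and any single model has error at least $\frac L2\operatorname{tr}C$ on (21). $\square$

## B.5 PROOF OF THEOREM 3

**(a)** Let $W$ be the square root of the $M\times M$ Gram matrix of the given points. Then $\operatorname{tr}W=\sqrt M\operatorname{tr}\sqrt C$. Split $\mathbb R^d$ into $M$ blocks of dimension $k=d/M$. Draw $\omega_1,\dots,\omega_M$ independently and uniformly from $\{\pm k^{-1/2}\}^k$, and set

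$$v_m^\star=(W_{1m}\omega_1,\dots,W_{Mm}\omega_M).$$

These points have Gram matrix $W^2$, so they are an isometric copy of the given ones. Writing $v^{(m)}$ for block $m$ of $v$, let

$$F_m(v)=\frac{\ell_m}2\|v^{(m)}-W_{mm}\omega_m\|^2,\qquad\ell_m=\min\Big\{L,\frac\sigma{W_{mm}\sqrt T}\Big\}.$$

Machine $m$ has noise $\mathcal N(0,\sigma^2I_k/k)$ on block $m$, so the average noise covariance is $\sigma^2I/d$.

Only machine $m$ observes $\omega_m$. For each coordinate of $\omega_m$, the sufficient statistic is Gaussian, with a mean at most one standard deviation from zero. Any guess of that coordinate's sign is therefore wrong with probability at least $0.15$. It follows that

$$\mathbb E\operatorname{err}\ge\frac{0.075}M\sum_m\ell_mW_{mm}^2\ge\frac1{14M}\sum_m\Big(\frac{\sigma W_{mm}}{\sqrt T}-\frac{\sigma^2}{4LT}\Big).$$

Some value of $\omega$ attains at least this average.

**(b)** Let $\delta=M^{-1/2}$ and $\ell=\sigma\sqrt{\log M/(8T)}$, so that $\ell\le LB/2$. Let $\phi$ be the Huber function with $\phi(0)=0$ and $\phi'(t)=\operatorname{clip}_\ell(Lt)$. Then $\phi(t)\ge\ell B/4$ for $|t|\ge B/2$. Draw independent $\omega_m\sim\operatorname{Bernoulli}(\delta)$, and set

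$$F_m(v)=\phi(\langle v,e_m\rangle-B\omega_m),\qquad v_m^\star=B\omega_me_m.$$

Machine $m$ has noise $\mathcal N(0,\sigma^2)\,e_m$. Since $C\preceq\frac{B^2}M\operatorname{diag}(\omega)$, Lemma 1(c) gives $\mathbb E\Psi\le2\sqrt2\,\sigma B/\sqrt{MT}$.

Fix $m$ and condition on the other coordinates of $\omega$. Let $p_j$ be the probability that the output satisfies $\langle\hat v_m,e_m\rangle>B/2$ when $\omega_m=j$. The two gradients differ by at most $2\ell$ everywhere. By the chain rule, the divergence between the two transcripts is at most $2\ell^2T/\sigma^2=\frac14\log M$. Data processing gives

$$p_1\log(1/p_0)-\log2\le\tfrac14\log M.$$

So either $p_1<1/2$ or $p_0\ge\delta/4$. As $\delta\le1/2$, the output lies on the wrong side of $B/2$ with probability at least $\delta/8$. Thus

$$\mathbb E\operatorname{err}\ge\frac{\delta\ell B}{32}\gtrsim\sqrt{\log M}\ \mathbb E\Big[\frac{\sigma B}{\sqrt{MT}}+\Psi\Big].$$

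This inequality holds on average over $\omega$, so it holds for some $\omega$. $\square$

## B.6 PROOF OF PROPOSITION 1

Let $a=\alpha/(1+\alpha)$ and $\gamma=(1+\alpha)\eta$, and assume $\gamma\le1/(2L)$. Within a round, $v_m=w^m+\theta_m$ performs SGD on $F_m$ with step size $\gamma$. Let the columns of $Z$ be the resulting $K$-step displacements. After averaging, the matrix of models moves from $V$ to $V+ZP$, where

$$P=aI+(1-a)\mathbf 1\mathbf 1^\top/M,\qquad0\prec P\preceq I.$$

Condition on the start of a round. Consider one machine, with objective $F$, minimizer $v^\star$, local iterates $x_k$ and means $\mu_k=\mathbb Ex_k$. The map $x\mapsto x-\gamma\nabla F(x)$ is non-expansive, so it does not increase variance. Hence $\mathbb E\|x_k-\mu_k\|^2\le k\gamma^2\sigma^2$.

Let $\varepsilon_k=\mathbb EF(x_k)-F(v^\star)$. Convexity and smoothness give $\|\mathbb E\nabla F(x_k)\|^2\le2L\varepsilon_k$ and

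$$\mathbb E\langle\nabla F(x_k),\mu_k-v^\star\rangle\ge\varepsilon_k-\mathbb E\langle\nabla F(x_k)-\nabla F(\mu_k),x_k-\mu_k\rangle\ge\varepsilon_k-LK\gamma^2\sigma^2.$$

Since $\mu_{k+1}=\mu_k-\gamma\mathbb E\nabla F(x_k)$, we get

$$\|\mu_{k+1}-v^\star\|^2\le\|\mu_k-v^\star\|^2-\gamma\varepsilon_k+2LK\gamma^3\sigma^2.\tag{22}$$

Now let $V^\star$ have columns $v_m^\star$, and define $\Phi(V)=\operatorname{tr}\big((V-V^\star)P^{-1}(V-V^\star)^\top\big)$. The columns of $Z$ are independent, $P\preceq I$, and $\operatorname{tr}P\le aM+1$. Therefore

$$\begin{aligned}\mathbb E\Phi(V+ZP)-\Phi(V)&=2\langle V-V^\star,\mathbb EZ\rangle+\mathbb E\operatorname{tr}(ZPZ^\top)\\&\le\|V+\mathbb EZ-V^\star\|_F^2-\|V-V^\star\|_F^2+(aM+1)K\gamma^2\sigma^2.\end{aligned}$$

Bound the difference of squares by summing (22) over steps and machines. Then sum over rounds, use $\Phi(0)=M(\|\bar v\|^2+\operatorname{tr}C/a)$, and apply convexity to the averaged output:

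$$\mathbb E\operatorname{err}\le\frac{B^2+\Delta^2/a}{\gamma T}+\gamma\sigma^2\Big(a+\frac1M\Big)+2LK\gamma^2\sigma^2.$$

The proposition follows by choosing

$$a=\frac{\Delta^2}{2B^2},\qquad\gamma=\min\Big\{\frac1{2L},\ \frac B{\sigma\sqrt{T(a+1/M)}},\ \Big(\frac{B^2}{LK\sigma^2T}\Big)^{1/3}\Big\}.\qquad\square$$
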